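# Error bounds for subanalytic differential inclusions on a surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies a boundary value problem for a differential inclusion whose trajectory must lie on a given surface. The right-hand side is convex-valued and locally bounded, has a closed subanalytic graph, and may be discontinuous. The surface is subanalytic and may be singular. No constraint qualification is imposed. Following Fominyh, we measure the residual by a functional in which the trajectory and its derivative are independent variables. We prove that, in a fixed bounded region, a small residual $\varepsilon$ implies $O(\varepsilon^\theta)$-closeness to a curve that lies on the surface, meets the boundary conditions, and solves the inclusion exactly outside finitely many intervals of total length $O(\varepsilon^\theta)$. For polyhedral data in $\mathbb R^n$ and a uniform residual one may take $\theta=2^{-n-2}$, and exponential decay in $n$ is unavoidable. In general the exceptional intervals cannot be removed. They can be removed for initial value problems of linear growth that are solvable from every admissible point, provided the solution set depends on that point in a Lipschitz way. If such a problem is uniquely solvable, a Hölder error bound holds if and only if the dependence on the initial point is Hölder. Convergence rates for difference methods follow.

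## 1. Introduction

A numerical method for a differential inclusion stops at a point with a small residual. This paper asks what such a point says about the exact problem when the right-hand side is discontinuous and the trajectory is confined to a surface. Both features occur in models of dry friction, relay control and sliding modes.

Fominyh [1] reduces such a boundary value problem to minimizing a functional $I(x,z)$ in which the state $x$ and the velocity $z$ are independent. The relation between them, the surface and the terminal condition enter through penalties. The equality $I=0$ certifies a solution, but the computations in [1] stop at positive values, and no estimate is given for that case. Nor is there an obvious one. The inclusion is tested at $x(t)$, whereas the curve with velocity $z$ passes through a slightly different point, where a discontinuous right-hand side may be entirely different.

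Approximate solutions converge to exact ones along subsequences [2], but this compactness argument gives no rate. Rates are known under Lipschitz and one-sided Lipschitz conditions [3], [4]. For state constraints they are known under inward pointing conditions [5], [6], which exclude sets with empty interior. Rieger [7] proved convergence of an inflated Euler scheme under weak assumptions and asked for substantially weaker conditions that still give a rate.

We replace these conditions by subanalyticity of the data. Theorems 4.3 and 4.4 show that a bounded approximate solution is close to a curve that satisfies all constraints and violates the inclusion only for a short time. Both errors are bounded by a power of the residual. Uniqueness, transversality and finiteness of the number of switchings are not assumed.

Theorem 5.1 reduces the bound on the distance to an *exact* solution to a finite-dimensional question. It concerns initial value problems of linear growth that are solvable from every admissible point. Lipschitz dependence on the initial point is sufficient, and under uniqueness Hölder dependence is necessary and sufficient. Section 6 derives convergence rates, which gives one answer to Rieger's question.

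Several ingredients have precedents. Velocities tangent to strata are used by Bressan and Hong [8] and by Barnard and Wolenski [9]. Generic continuity of tame set-valued maps is due to Daniilidis and Pang [10]. Induction over widely separated time scales goes back to Robinson's analysis of fictitious play [11], and Lai and Song [12] track subgradient sequences along strata. To our knowledge, the estimates below for general inclusions are new. Their exponents are small, and where [3] or [4] applies those results give better ones.

## 2. Basic definitions and notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the uniform norm on $[0,T]$, and $B_r(p)$ for a closed ball. Put $Q_R=[-R,R]^n$ and $\operatorname{dist}(p,\emptyset)=+\infty$. The letter $C$ denotes constants depending only on the data, including $R$ and $T$.

A set is *polyhedral* if it is a finite union of convex polyhedra. *Definable* means globally subanalytic. Compact subanalytic sets are definable, and so is every set described by a first-order formula in definable sets. We use the following facts. For (T1)–(T3) see [13], and for (T4) see [14, Theorem 6.10].

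**(T1)** A definable set of dimension at most $k$ is a $k$-dimensional $C^2$ manifold outside a relatively closed definable subset of dimension less than $k$. A definable map on that manifold is $C^1$ outside such a subset. A definable subset of the manifold with empty relative interior has closure of dimension less than $k$.

**(T2)** A positive definable function on $(0,1)$ exceeds $r^N$ near $r=0$ for some $N$.

**(T3)** If $f$ is continuous and definable on a compact definable set and has zero set $Z\ne\emptyset$, then $\operatorname{dist}(p,Z)\le C|f(p)|^\alpha$ for some $\alpha\in(0,1]$.

**(T4)** For a compact definable set there is $\kappa\in(0,1]$ such that any two sufficiently close points $p,q$ are joined within the set by a path of length at most $C|p-q|^\kappa$.

We also use Hoffman's theorem [15]. If two convex polyhedra $P,P'$ intersect, then
$$\operatorname{dist}(\cdot,P\cap P')\le C\big(\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,P')\big).$$
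Moreover, the fibres of a convex polyhedron depend in a Lipschitz way on the point of its projection. In particular, (T4) holds with $\kappa=1$ for compact polyhedral sets.

Finally, by Fort's theorem [16], an upper semicontinuous map from a manifold to the nonempty compact subsets of $\mathbb R^n$ is continuous at a dense set of points.

## 3. Statement of the problem and the residual functional

We seek an absolutely continuous $x:[0,T]\to\mathbb R^n$ such that
$$\dot x(t)\in F(x(t))\ \text{ a.e.},\qquad e(x(t))=0, \tag{1}$$
$$x(0)=x_0,\qquad x_j(T)=x_{Tj},\quad j\in J\subset\{1,\dots,n\}. \tag{2}$$
A *solution* on an interval is a curve satisfying (1) there. Throughout Sections 3–6 we assume the following.

**(A)** The map $F$ is locally bounded, its values are convex and possibly empty, and its graph is closed and subanalytic. The map $e$ is continuous and subanalytic.

The max–min right-hand sides of [1] satisfy (A) when the functions defining them are analytic. So do the Filippov inclusions of piecewise analytic systems with subanalytic switching sets.

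Put
$$D=\{x: e(x)=0,\ F(x)\neq\emptyset\},\qquad D_R=D\cap Q_R,\qquad \Gamma_R=\{(x,v):x\in D_R,\ v\in F(x)\}.$$
Fix $R$ with $x_0\in D_R$, and let $M\ge1$ bound $|v|$ for $v\in F(Q_R)$. The sets $D_R$ and $\Gamma_R$ are compact and definable.

For measurable $x:[0,T]\to Q_R$ and $z\in L^2$ put $y_z(t)=x_0+\int_0^t z$. The functional of [1] is $I=I_0+\chi$, where
$$I_0(x,z)=\frac12\int_0^T\Big(\operatorname{dist}^2(z,F(x))+|e(x)|^2+|x-y_z|^2\Big)dt,\qquad \chi(z)=\frac12\sum_{j\in J}\big(y_{z,j}(T)-x_{Tj}\big)^2 .$$

We also need a uniform measure of the residual. Put
$$F^\varepsilon(p)=\operatorname{co}\bigcup\{F(x):x\in D_R\cap B_\varepsilon(p)\}.$$
An absolutely continuous curve $y$ is an *$\varepsilon$-solution* if $\dot y\in F^\varepsilon(y)$ a.e. Such a curve is $M$-Lipschitz and stays within $\varepsilon$ of $D_R$.

**Lemma 3.1.** *There are $C,\gamma>0$, independent of $x_0\in D_R$, with the following property. If $\varepsilon>0$ is small and $I_0(x,z)\le\varepsilon$, then some $C\varepsilon^\gamma$-solution $y$ satisfies $y(0)=x_0$ and $\|y-y_z\|\le C\varepsilon^\gamma$.*

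*Proof.* Let $\eta=\varepsilon^{1/4}$, and let $E$ be the set of times at which $|e(x)|>\eta$ or $|x-y_z|>\eta$. Its measure is at most $2\eta^2$. The projection $\bar z(t)$ of $z(t)$ onto $F(x(t))$ satisfies $\int|z-\bar z|\le C\eta^2$.

Apply (T3) to $|e|$ on the graph of $F$ over $Q_R$. For $t\notin E$ it allows us to choose $(\hat x,\hat z)\in\Gamma_R$ measurably within $C\eta^\alpha$ of $(x,\bar z)$. For $t\in E$ choose measurably a point $\hat x\in D_R$ nearest to $y_z$ and a vector $\hat z\in F(\hat x)$.

Then $y=y_{\hat z}$ satisfies $\|y-y_z\|\le C\eta^\alpha$, and $|\hat x-y|\le C\eta^\alpha$ outside $E$. Every time lies within $3\eta^2$ of the complement of $E$, and $y$ is $M$-Lipschitz. Hence $y$ and $y_z$ stay within $C\eta^\alpha$ of $D_R$, so $|\hat x-y|\le C\eta^\alpha$ on $E$ as well. ∎

## 4. Error bound for the functional $I(x,z)$

In the two lemmas below and in the proofs we rescale time so that $M=1$. We use closed definable sets
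$$\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=D_R$$
such that each $S_k=X_k\setminus X_{k-1}$ is empty or a $k$-dimensional $C^2$ manifold. Put
$$G(p)=F(p)\cap T_pS_k\quad(p\in S_k),\qquad K_k(r)=\{p\in X_k:\operatorname{dist}(p,X_{k-1})\ge r\}.$$
Thus $G(p)$ is the set of velocities of sliding along $S_k$. When it is nonempty, $g(p)$ denotes its element of least norm.

**Lemma 4.1.** *The sets $X_k$ and numbers $c\in(0,1)$, $N\ge1$ can be chosen so that $G$ is lower semicontinuous on each $S_k$ and the following holds. Let $r>0$ be small, $u=cr^N$, $p\in K_k(r)$ and $U=X_k\cap B_u(p)$. Then for all $p',q\in U$:*

*(i) if $0<\ell\le u$ and $v=(q-p)/\ell$ satisfies $\operatorname{dist}(v,F^u(p))\le u$, then $\operatorname{dist}(v,G(p))\le r$;*

*(ii) $G(p)\subset G(p')+B_r(0)$;*

*(iii) $\operatorname{dist}(q-p',T_{p'}S_k)\le|q-p'|/2$;*

*(iv) $|g(q)-g(p')|\le|q-p'|/u$ whenever both values are defined.*

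*If $\Gamma_R$ is polyhedral, lower semicontinuity and (i)–(iii) can be achieved with $N=1$.*

*Proof.* Suppose that $X_k$ is constructed and has dimension at most $k$. Remove a lower-dimensional set so that a $C^2$ manifold remains. Over this manifold $G$ is bounded and has a closed graph, so it is upper semicontinuous.

Next remove the relative boundary of $\{G\ne\emptyset\}$, the discontinuity points of $G$ in the interior of that set, and the points near which $g$ is not $C^1$. By Fort's theorem and (T1), the closure $X_{k-1}$ of everything removed has dimension less than $k$.

Fix $r$. We claim that (i)–(iv) hold for all sufficiently small $u<r$. Suppose that (i) fails along a sequence $u_i\to0$. Since $K_k(r)$ is compact, we may assume $p_i\to p\in S_k$ and $v_i\to v$. Upper semicontinuity and convexity give $v\in F(p)$. The vectors $v_i$ are bounded multiples of shrinking chords of $S_k$, so $v\in T_pS_k$. Thus $v\in G(p)$, and lower semicontinuity gives $\operatorname{dist}(v_i,G(p_i))\to0$, a contradiction.

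The same compactness argument gives (ii) from the closed graph and lower semicontinuity of $G$. It gives (iii) and (iv) from the smoothness of $S_k$ and $g$.

Properties (i)–(iv) persist when $u$ decreases. They are first-order conditions on $(r,u)$, since convex hulls are definable by Carathéodory's theorem. The supremum of the admissible $u<r$ is therefore a positive definable function of $r$, and (T2) applies.

Now let $\Gamma_R$ be a union of finitely many compact convex polyhedra $P$. Given a polyhedral $X_k$, triangulate it. For each $k$-simplex $\sigma$, with direction space $T_\sigma$, consider the polyhedra
$$P\cap(\sigma\times W),\qquad W\in\{\mathbb R^n,T_\sigma\}. \tag{3}$$
Subdivide so that their projections become subcomplexes, and let $X_{k-1}$ be the $(k-1)$-skeleton. For each new $k$-simplex $\sigma$, the projection of a set (3) either equals $\sigma$ or lies in $X_{k-1}$. Hence on the relative interior of $\sigma$ the map $G$ is empty or Lipschitz.

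Let $p\in K_k(r)\cap\sigma$ and $u=cr$. If $B_u(p)$ met another simplex, Hoffman's theorem would give $\operatorname{dist}(p,X_{k-1})\le Cu$. For small $c$ this is impossible. So $U\subset\sigma$, and (ii) and (iii) follow.

Suppose that $w\in W$ and that $(p,w)$ is within $\lambda$ of some $P$, where $\lambda/r$ is small. By Hoffman's theorem $(p,w)$ is within $C\lambda$ of the set (3). That set therefore projects onto all of $\sigma$, and its fibres are Lipschitz. Consequently $\operatorname{dist}(w,F(p)\cap W)\le C\lambda$.

With $W=\mathbb R^n$ this gives $F^u(p)\subset F(p)+B_{Cu}(0)$. With $W=T_\sigma$ it then gives $\operatorname{dist}(v,G(p))\le Cu$ for the vector $v$ in (i). A small $c$ completes the proof. ∎

**Lemma 4.2.** *Let $r,u,p$ be as in Lemma 4.1.*

*(a) For every $w\in G(p)$ there is a $C^1$ solution $\zeta:[0,u]\to S_k$ with $\zeta(0)=p$, $\dot\zeta(0)=w$ and $|\dot\zeta-w|\le r$.*

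*(b) Let $q\in X_k$, $0<\ell\le u/10$ and $\operatorname{dist}((q-p)/\ell,F^u(p))\le u$. Then some $C^1$ solution on $[0,\ell]$ starts at $p$ and ends at a point joined to $q$ in $D_R$ by a path of length at most $4r\ell$.*

*Proof.* (a) The point of $G(p')$ nearest to $w$ defines a continuous tangent vector field near the compact set $U$. On $U$ it is within $r$ of $w$ by (ii). Peano's theorem gives an integral curve from $p$. Its speed is at most one, so it stays in $U$ up to time $u$.

(b) Here $|q-p|\le u/5$. By (i), choose $w\in G(p)$ within $r$ of $(q-p)/\ell$. The solution from (a) satisfies $|\zeta(\ell)-q|\le2r\ell$.

Starting at $\zeta(\ell)$, move along $S_k$ at unit speed in the direction of the tangential component of the vector pointing to $q$. By (iii) the distance to $q$ decreases at rate at least $1/2$. The path therefore stays in $U$ and reaches $q$ within time $4r\ell$. ∎

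**Theorem 4.3.** *Assume (A) and fix $R,T$. There are $C,\theta>0$ such that the following holds for all small $\varepsilon>0$. Let $y$ be an $\varepsilon$-solution on $[0,T]$, and let $p_0,p_T\in D_R$ be within $\varepsilon$ of $y(0),y(T)$. Then there is a $2M$-Lipschitz curve $\xi:[0,T]\to D_R$ from $p_0$ to $p_T$ such that:*

*(a) $\|\xi-y\|\le C\varepsilon^\theta$;*

*(b) $\xi$ is a $C^1$ solution on each of finitely many nonoverlapping intervals of total length at least $T-C\varepsilon^\theta$.*

*If $\Gamma_R$ is polyhedral, one may take $\theta=2^{-n-2}$.*

*Proof.* **Scales.** Let $\kappa$ be given by (T4) for $D_R$. For small $\delta>0$ put $a_{-1}=\delta$ and
$$r_k=\frac{a_{k-1}}2,\qquad \tau_k=\frac{c\,r_k^N}{10},\qquad a_k=\tau_k(\delta\tau_k)^{1/\kappa},\qquad k=0,\dots,n.$$
Then $a_n=c'\delta^{1/\theta}$ for some $c',\theta>0$. Choose $\delta$ so that $a_n=\varepsilon$. If $N=\kappa=1$, the recursion gives $1/\theta=2^{n+2}-1$. It suffices to prove (a) and (b) with $C\delta$ in place of $C\varepsilon^\theta$.

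**Blocks.** We construct finite families $\mathcal J_k$ of nonoverlapping closed intervals on which $\operatorname{dist}(y,X_{k-1})\ge a_{k-1}$. Start with $\mathcal J_0=\{[0,T]\}$. Cut the intervals of $\mathcal J_k$ at the multiples of $\tau_k$, and treat each piece as follows.

- If $\operatorname{dist}(y,X_k)>a_k$ throughout the piece, put it into $\mathcal J_{k+1}$.
- Otherwise let $s$ and $t$ be its first and last times with $\operatorname{dist}(y,X_k)\le a_k$. Call $[s,t]$ a *block of rank $k$*, and put the closures of the remaining parts, of which there are at most two, into $\mathcal J_{k+1}$.

Since $y$ stays within $a_n$ of $X_n$, the family $\mathcal J_{n+1}$ is empty. After we discard one-point blocks, the blocks partition $[0,T]$.

Let $m_k$ be the number of pieces at stage $k$. Then $m_0\le1+T/\tau_0$ and $m_{k+1}\le2m_k+T/\tau_{k+1}$. Since $\tau_{k+1}\le\tau_k/4$, we obtain
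$$m_k\le2(1+T)/\tau_k. \tag{4}$$

**Replacing a block.** Let $[s,t]$ have rank $k$ and length $\ell\le\tau_k$. Choose $p,q\in X_k$ within $a_k$ of $y(s),y(t)$. Then $p\in K_k(r_k)$.

Call the block *long* if $\ell\ge a_k/\tau_k$. Throughout the block $B_\varepsilon(y(\cdot))\subset B_{3\tau_k}(p)$, so the mean of $\dot y$ belongs to $F^{3\tau_k}(p)$. For a long block this mean differs from $(q-p)/\ell$ by at most $2a_k/\ell\le2\tau_k$. Lemma 4.2(b) applies with $u=10\tau_k$. It gives an exact solution of duration $\ell$ from $p$, followed by a connecting path to $q$ of length at most $4r_k\ell\le2\delta\ell$.

Call the other blocks *short*. For them $\ell\le\delta\tau_k$ and $|p-q|\le3a_k/\tau_k$. By (T4), $p$ and $q$ are joined by a connecting path of length at most $C\delta\tau_k$.

**Joining the blocks.** At a common endpoint of two blocks, the two chosen points are within $2a_k$ of each other, where $k$ is the smaller rank. Join them by a connecting path of length at most $C\delta\tau_k$, and charge it to a block of that rank in the pair. Join $p_0$ and $p_T$ to the first and last chosen points in the same way.

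Each block is charged at most twice. By (4), the connecting paths and the short blocks have total length at most
$$2\delta T+C\sum_{k=0}^n m_k\delta\tau_k\le C_1\delta .$$

Concatenate the exact solutions and the connecting paths, running the latter at unit speed. The result is a $1$-Lipschitz curve in $D_R$ on an interval $[0,T']$ with $|T'-T|\le C_1\delta$. Each piece lies within $C\delta$ of $y$ on the corresponding block, and its position in time has moved by at most $C_1\delta$.

Finally, reparametrize $[T-C_1\delta,T']$ linearly by $[T-C_1\delta,T]$. This at most doubles the speed and adds at most $C_1\delta$ to the exceptional time. The resulting curve satisfies (a) and (b). ∎

**Theorem 4.4.** *Assume (A) and fix $R,T$ and the boundary data. There are $C,\theta>0$ such that the following holds for all small $\varepsilon>0$. If $x$ takes values in $Q_R$ and $I(x,z)\le\varepsilon$, then there is a $2M$-Lipschitz curve $\xi$ in $D_R$ that satisfies (2) and*
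$$\|\xi-y_z\|\le C\varepsilon^\theta.$$
*It is a $C^1$ solution of (1) on finitely many nonoverlapping intervals of total length at least $T-C\varepsilon^\theta$.*

*Proof.* Take $y$ from Lemma 3.1. A point of $D_R$ nearest to $y(T)$ violates the terminal condition by at most a constant times a positive power of $\varepsilon$. For small $\varepsilon$, compactness implies that some point of $D_R$ satisfies this condition. By (T3) one such point $p_T$ is within $C\varepsilon^{\gamma'}$ of $y(T)$, for some $\gamma'\in(0,\gamma]$. Apply Theorem 4.3 with tolerance $C\varepsilon^{\gamma'}$ and $p_0=x_0$. ∎

**Remark 4.5.** Suppose that $F(x)$ contains a fixed ball centred at the origin for all $x\in D_R$. Slowing $\xi$ by a constant factor on the exceptional intervals gives an exact solution of (1), (2) with a final time in $[T,T+C\varepsilon^\theta]$. This holds however singular the surface is.

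## 5. Problems with stable dependence on the initial point

Let $\mathcal S(p)$ be the set of solutions on $[0,T]$ starting at $p$. In this section we also assume:

**(B)** $F$ has at most linear growth, and $\mathcal S(p)\ne\emptyset$ for every $p\in D$.

Solutions on shorter intervals then extend to $[0,T]$, and solutions starting in a bounded set are uniformly bounded. Consider three properties. Each is required for every $R$, with constants and positive exponents that may depend on $R$, and with $\varepsilon>0$ small.

**(H)** The map $\mathcal S$ is Hölder continuous on $D_R$ in the Hausdorff metric of $C[0,T]$.

**(E)** Every $\varepsilon$-solution $y$ with $y(0)\in D_R$ satisfies $\operatorname{dist}(y,\mathcal S(y(0)))\le C\varepsilon^\theta$.

**(E′)** If $x_0\in D_R$, $x$ takes values in $Q_R$ and $I_0(x,z)\le\varepsilon$, then $\operatorname{dist}(y_z,\mathcal S(x_0))\le C\varepsilon^\theta$.

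**Theorem 5.1.** *Assume (A) and (B). Then (E) ⇒ (E′) ⇒ (H). Moreover:*

*(a) if $\mathcal S$ is Lipschitz on every $D_R$, then (E) holds;*

*(b) if every $\mathcal S(p)$ is a single curve, then (H), (E) and (E′) are equivalent.*

*Proof.* Lemma 3.1 gives (E) ⇒ (E′). For the next implication take $\zeta\in\mathcal S(q)$, $x_0=p$ and $(x,z)=(\zeta,\dot\zeta)$. Then $I_0=T|p-q|^2/2$ and $\|y_z-\zeta\|=|p-q|$. Property (E′) in a larger cube gives (H) for close points, and boundedness gives it for the others.

(a) Take $\xi$ from Theorem 4.3 with $p_0=y(0)$. Let $d(t)$ be the uniform distance on $[t,T]$ from $\xi$ to the solutions starting at $\xi(t)$ at time $t$. Then $d(T)=0$, and $d(s)\le d(t)$ whenever $\xi$ is a solution on $[s,t]$.

On an exceptional interval $[s,t]$, follow any solution from $\xi(s)$. It stays within $C(t-s)$ of $\xi$. Continuing it by Lipschitz dependence gives $d(s)\le d(t)+C(t-s)$. Summing these inequalities yields $d(0)\le C\varepsilon^\theta$.

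(b) The preceding summation is not available for a Hölder modulus. We use uniqueness to exclude repeated departures from a sliding stratum.

Assume (H), and let $\Phi_t$ be the solution semiflow. On a cube containing all solutions from $D_R$ we have $|\Phi_t(p)-\Phi_t(q)|\le L|p-q|^\beta$ for $t\le T$, with $L\ge1$ and $\beta\le1$.

Use the general construction in Lemma 4.1. By Lemma 4.2(a) and uniqueness, $G(p)$ is either empty or equal to $\{g(p)\}$.

For an $\varepsilon$-solution $y$, choose $\bar y(t)\in D_R$ nearest to $y(t)$ and put
$$\Delta(s,t)=|\bar y(t)-\Phi_{t-s}(\bar y(s))|.$$
For any partition $t_0\le\dots\le t_m$, telescoping gives
$$\Delta(t_0,t_m)\le L\sum_{i=1}^m\Delta(t_{i-1},t_i)^\beta. \tag{5}$$

We prove the following assertion by downward induction on $k$.

$(P_k)$ *There is $N_k\ge2$ such that, for small $r$ and $\varepsilon\le r^{N_k}$, one has $\Delta(s,t)\le r$ whenever $\operatorname{dist}(y,X_{k-1})\ge r$ on $[s,t]$.*

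The assertion $(P_{n+1})$ is vacuous, and $(P_0)$ implies (E). Assume $(P_{k+1})$ and put
$$u=c(r/2)^N,\qquad \tau=u/10,\qquad \eta=\tau^{3/\beta^2},\qquad \sigma=c\eta^N\tau,\qquad a=\sigma^{3/\beta}.$$
Choose $N_k$ so that $\varepsilon\le a^{N_{k+1}}$. Then $\Delta\le a$ for every interval on which $\operatorname{dist}(y,X_k)\ge a$.

Divide the interval in $(P_k)$ into at most $1+T/\tau$ windows of length at most $\tau$. It suffices to prove $\Delta\le3L\eta^\beta$ for each window, since (5) then bounds the total by $C\tau^2\le r$.

This bound is clear if $\operatorname{dist}(y,X_k)>a$ throughout the window. Otherwise let $s,t$ be its first and last times with $\operatorname{dist}(y,X_k)\le a$. The two outer parts have $\Delta\le a$. By (5), it remains to prove
$$\Delta(s,t)\le\eta. \tag{6}$$

If $t-s\le\sigma$, then (6) follows from boundedness of the velocities. Let $t-s>\sigma$, and choose $p,q\in X_k$ within $a$ of $y(s),y(t)$. Then $p\in K_k(r/2)$, and $(q-p)/(t-s)$ is within $2a/\sigma\le u$ of $F^u(p)$.

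By Lemma 4.1(i) and (ii), $G$ is nonempty on $U=X_k\cap B_u(p)$. By uniqueness, every solution starting in $X_k\cap B_{3\tau}(p)$ stays in $U$ for time $\tau$ and satisfies $\dot\zeta=g(\zeta)$.

We next show that $y$ stays close to $X_k$ on all of $[s,t]$. Given $t'\in[s,t]$, let $s'\le t'$ be the last time with $\operatorname{dist}(y,X_k)\le a$. Choose $p'\in X_k$ within $a$ of $y(s')$. Then $\Phi_{t'-s'}(p')\in X_k$ and $\Delta(s',t')\le a$. Hence
$$\operatorname{dist}(y(t'),X_k)\le\varepsilon+a+L(a+\varepsilon)^\beta\le\sigma^2. \tag{7}$$

Divide $[s,t]$ into equal steps of length $\ell\in[\sigma/2,\sigma]$. By (7), choose $q_i\in X_k$ within $\sigma^2$ of $y(s+i\ell)$, with $q_0=p$. These points lie in $U\cap K_k(\eta)$. The quotient $(q_{i+1}-q_i)/\ell$ is within $4\sigma$ of $F^{3\sigma}(q_i)$, and $4\sigma\le c\eta^N$. Lemma 4.1(i), with $\eta$ in place of $r$, gives
$$|q_{i+1}-q_i-\ell g(q_i)|\le\eta\ell.$$

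By Lemma 4.1(iv), the points $\Phi_{i\ell}(p)$ satisfy the same inequality, because $\ell/u\le\eta$. The discrete Gronwall inequality, with Lipschitz constant $1/u$ over a time at most $u/10$, yields $|q_i-\Phi_{i\ell}(p)|\le6\eta\tau$. Therefore
$$\Delta(s,t)\le\varepsilon+\sigma^2+6\eta\tau+L(a+\varepsilon)^\beta\le\eta$$
for small $r$. This proves (6) and completes the induction. ∎

**Corollary 5.2.** *Assume (A), (B) and (E), and let the solution set $\mathcal S^*$ of (1), (2) be nonempty. A bound $\operatorname{dist}(y_z,\mathcal S^*)\le CI(x,z)^\theta$ holds for small $I$ in every cube if and only if, for some $\beta>0$,*
$$\operatorname{dist}(\zeta,\mathcal S^*)\le C\chi(\dot\zeta)^\beta\qquad\text{for all }\zeta\in\mathcal S(x_0).$$

*Proof.* Necessity follows from $I(\zeta,\dot\zeta)=\chi(\dot\zeta)$ and boundedness of $\mathcal S(x_0)$. For sufficiency, use (E′) to approximate $y_z$ by some $\zeta\in\mathcal S(x_0)$, and apply the displayed inequality. ∎

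**Problem 5.3.** We do not know whether (H) implies (E) when solutions are not unique.

## 6. Difference methods

Let $h=T/m$. Consider any scheme starting at $x_0\in D_R$ of the form
$$x_{i+1}=x_i+h(v_i+w_i),\qquad v_i\in F^{Kh}(x_i),\qquad \max_{i\le m}\Big|h\sum_{l<i}w_l\Big|\le\nu, \tag{8}$$
where $K$ is fixed. This includes the explicit and implicit Euler schemes with iterates in $D_R$, delays of order $h$, and noise with small partial sums.

The polygon $y$ starting at $x_0$ with slopes $v_i$ is a $((K+M)h+\nu)$-solution, and $|y(ih)-x_i|\le\nu$. Thus Theorem 4.3 applies to (8), and Theorem 5.1 gives the following.

**Corollary 6.1.** *Assume (A) and (B). Suppose that $\mathcal S$ is Lipschitz on bounded sets, or single-valued and Hölder on bounded sets. For small $h+\nu$, every sequence (8) satisfies*
$$\max_i|x_i-\zeta(ih)|\le C(h+\nu)^\theta\qquad\text{for some }\zeta\in\mathcal S(x_0).$$

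For the boundary value problem we use an inflated Euler scheme of the kind studied in [7]. Put $K=M+\sqrt n$ and $Y_0=\{x_0\}$. Let $Y_{i+1}$ consist of the points $p'\in x_0+h^2\mathbb Z^n$ such that
$$\operatorname{dist}\big((p'-p)/h,\,F^{Kh}(p)\big)\le\sqrt n\,h\qquad\text{for some }p\in Y_i. \tag{9}$$
Store one predecessor for each point. Accept $p\in Y_m$ if $|p_j-x_{Tj}|\le h^2$ for all $j\in J$.

**Theorem 6.2.** *Assume only (A), and let $h$ be small. The method uses $O(h^{-3n-1})$ tests (9).*

*(a) If no point is accepted, problem (1), (2) has no solution in $Q_R$. Otherwise the polygon leading to an accepted point is within $Ch^\theta$ of a curve in $D_R$ that satisfies (2) and solves (1) outside finitely many intervals of total length at most $Ch^\theta$.*

*(b) Let $\phi$ be Lipschitz, and let $V(t,p)$ be the minimum of $\phi(\zeta(T))$ over solutions in $D_R$ with $\zeta(t)=p$. If $V$ is finite and Lipschitz on $[0,T]\times D_R$, then*
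$$\Big|\min_{Y_m}\phi-V(0,x_0)\Big|\le Ch^\theta .$$

*Proof.* There are $O(h^{-1})$ layers of $O(h^{-2n})$ points, and each point has $O(h^{-n})$ candidate successors.

Rounding the nodes of an exact solution in $Q_R$ to the lattice gives a sequence satisfying (9). This proves the first assertion of (a) and the upper bound on $\min_{Y_m}\phi$.

Conversely, a sequence satisfying (9) has the form (8) with $\nu\le\sqrt n\,Th$. For (a), choose $p_T$ by (T3) as in Theorem 4.4 and apply Theorem 4.3.

For the lower bound in (b), apply Theorem 4.3 with a point $p_T\in D_R$ nearest to $y(T)$. The function $V(t,\xi(t))$ is nondecreasing wherever $\xi$ is a solution. On the exceptional intervals it decreases by at most $Ch^\theta$ in total. ∎

## 7. Examples

The examples show the limits of the results. In all of them $T=1$.

**Example 7.1 (the exceptional intervals are necessary).** Consider
$$\dot x_1=1,\qquad \dot x_2=(1+2x_1)x_3,\qquad \dot x_3,\dot x_4\in[-1,1]$$
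on the surface $x_2=x_1^2x_3$, $x_3x_4=0$, with $x(0)=0$ and $x_3(1)=\exp(-1)$. This problem has polynomial data and belongs to the class of [1].

The constraints give $t^2\dot x_3=x_3$. The unique solution therefore has $x_3=\exp(-1/t)$ and $x_4=0$. Replace $x_4$ by a tent of height $\rho$ supported on $[0,2\rho]$. The new curve is at distance $\rho$ from the solution, while $I\le\exp(-1/\rho)$. So no Hölder bound on the distance to the exact solution holds.

**Example 7.2 (uniqueness is not enough).** In the plane, with $e\equiv0$, let $\dot x_1=1$. Put $\dot x_2=w-w^2$ if $x_1>0$ and $w=x_2/x_1\in[0,1]$, and $\dot x_2=0$ elsewhere away from the origin. Put $F(0)=\{1\}\times[0,1/4]$. Assumptions (A) and (B) hold.

Let $\dot x\in F(x)+B_\delta(0)$ with $x(0)=0$ and $0\le\delta\le1/10$. Then $x_1>0$ and $|w|\le1/2$ for $t>0$, and
$$x_1\dot w\le-w^2+2\delta\qquad\text{where }w\ge0.$$
If $w$ ever exceeded $\sqrt{2\delta}$, it would become unbounded as $t\downarrow0$. Hence $x_2\le2\sqrt\delta$. For $\delta=0$ this proves uniqueness from the origin. Elsewhere the field is locally Lipschitz, so all solutions are unique.

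However, the solution from $(0,\varepsilon)$ has
$$x_2(1)=\frac1{1+\log(1/\varepsilon)}.$$
Thus (H) and (E) fail. The example also shows that conclusion (b) of Theorem 4.3 cannot be replaced by the uniform condition $\dot\xi\in F(\xi)+B_{C\varepsilon^\theta}(0)$.

**Example 7.3 (the polyhedral exponent must decay exponentially).** Let $n=4m$, with states $\xi_i,\eta_i\in\mathbb R^2$ for $i=1,\dots,m$. Impose
$$\dot\xi_i=\eta_i,\qquad \dot\eta_i\in[-1,1]^2,\qquad \xi_1=0,\qquad |\xi_{i+1}|_\infty\le|\eta_i|_1\quad(i<m).$$
The set $\Gamma_R$ is polyhedral, and zero is the only solution on any nondegenerate interval.

Put $\rho_i=\varepsilon^{2^{-i}}$ and
$$\xi_i(t)=\rho_i^2\big(\cos(t/\rho_i),\sin(t/\rho_i)\big),\qquad \eta_i=\dot\xi_i.$$
This is an $\varepsilon$-solution with $|\eta_m|=\rho_m$. A curve provided by Theorem 4.3 vanishes outside the exceptional intervals and is $2M$-Lipschitz, so its norm is at most $C\varepsilon^\theta$. Hence necessarily $\theta\le2^{-n/4}$. The repeated square root follows the pattern of Sturm's example for matrix inequalities [17].

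**Example 7.4 (smoothness cannot replace subanalyticity).** Let $n=1$ and $F\equiv[-1,1]$. Let $e\in C^\infty$ vanish exactly on $\{0\}\cup\{1/\log j:j\ge3\}$. All continuous curves in $D$ are constant, so solutions are unique and depend on the initial point in a Lipschitz way. Nevertheless $y(t)=\min\{t,1/\log j\}$ is a $1/j$-solution. Both the conclusion of Theorem 4.3 and property (E) fail.
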